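# A Topological Criterion for Simultaneous Rank Minimization in Low Multilinear-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completing a tensor with the lowest multilinear-rank is a multiobjective problem, with one rank for each mode. It is usually replaced by minimizing the sum of the ranks. This paper determines the sets of missing entries for which nothing is lost, in the sense that one completion always minimizes all the ranks at once. For every order $N\ge3$, these sets are characterized by the vanishing of a homology group of each of their minors. For third-order tensors the criterion is equivalent to a greedy elimination property, which can be tested in polynomial time. The same elimination builds the optimal tensor from $N$ independent matrix completions. For unrestricted patterns, every finite antichain occurs as a Pareto front up to translation.

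**Keywords:** Multilinear-rank; tensor completion; Pareto front; minimal rank completion; simplicial homology

**AMS subject classifications:** 15A69, 15A83, 90C29, 05E45

## 1 Introduction

An $N$-way tensor $\mathcal X$ has $N$ unfoldings $X_{(1)},\dots,X_{(N)}$, and the tuple of their ranks is its multilinear-rank [1]. Suppose that the entries of a tensor $\mathcal M$ are known on an index set $\Omega$. The search for a completion of lowest multilinear-rank is the problem
$$\min_{\mathcal X}\ \big(\operatorname{rank}X_{(1)},\dots,\operatorname{rank}X_{(N)}\big)\quad\text{s.t.}\quad \mathcal X_\Omega=\mathcal M_\Omega .\tag{1}$$
Yang, Huang and Li [2] point out that this is a multiobjective problem. For simplicity they pass to
$$\min_{\mathcal X}\ \sum_{i=1}^N\operatorname{rank}X_{(i)}\quad\text{s.t.}\quad \mathcal X_\Omega=\mathcal M_\Omega ,\tag{2}$$
and solve its convex relaxation by a splitting augmented Lagrangian method. We ask when the first of these steps is free: *for which sets of missing entries do the objectives in (1) never conflict?*

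If $\mathcal X$ is a matrix there is no conflict, since row rank equals column rank. For third-order tensors two missing entries can create one. Take the $2\times2\times2$ tensor with frontal slices
$$\begin{pmatrix}x&1\\-1&y\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Its multilinear-rank is $(1,2,2)$ at $(x,y)=(-1,1)$, is $(2,1,2)$ at $(x,y)=(1,-1)$, and is $(2,2,2)$ elsewhere.

Results that hold for all data on a given pattern are classical for matrices. Grone *et al.* [3] characterized by chordality the patterns on which every partial positive definite matrix has a positive definite completion. Woerdeman [4] determined the minimal rank for triangular patterns. Closest to our question, Epperly *et al.* [5] proved that one missing corner block of a block triangular matrix can be chosen to minimize the ranks of all the overlapping blocks containing it at once.

For tensors, Liu *et al.* [6] and Gandy *et al.* [7] introduced the convex approach to (2). Mu *et al.* [8] kept the vector objective and bounded the number of Gaussian measurements needed for recovery. Zhang [9] gave an exact completion formula for a cross-shaped pattern under rank assumptions, and Ashraphijuo *et al.* [10] studied rank determination for generic data. These recovery results presuppose a low-rank tensor behind the observations. We know of no earlier description of the patterns on which (1) has a simultaneous minimizer for arbitrary data.

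In this paper we give such a description for every $N\ge3$ (Theorem 5.1). For $N=3$ it becomes an elimination property, analogous to that of chordal graphs (Theorem 5.2). The elimination property is sufficient in every order, but is no longer necessary when $N\ge4$. We also show that in general the Pareto front of (1) can have any shape (Theorem 3.1).

Several ingredients come from other areas. The extension property of Section 3 is a relative of extendability for product codes [11]. Lemma 5.3 uses Jónsson's distributivity criterion [12], which we reprove in the form needed. Our corners generalize those of ample set systems [13]. The two cube configurations in Section 5.2 occur in work on Cohen–Macaulay point sets [14]. Lemma 5.6 adapts the separator arguments of Dirac [15] and of Golumbic and Goss [16].

Section 2 fixes the notation. Section 3 reformulates the question and treats general Pareto fronts. Section 4 presents the elimination method, and Section 5 proves the characterizations. Examples and closing remarks occupy the last two sections.

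## 2 Notation and Preliminaries

A *box* is a product $I=I_1\times\dots\times I_N$ of nonempty finite sets, which we regard as pairwise disjoint. A *sub-box* is a product of nonempty subsets of them. A *slice of order $s$* is obtained by fixing all but $s$ indices. Slices of order one and two are *lines* and *planes*, and $I$ itself is a slice of order $N$.

A tensor is an element of $\mathbb R^I=\mathbb R^{I_1}\otimes\dots\otimes\mathbb R^{I_N}$. The columns of $X_{(i)}$ are the restrictions of $\mathcal X$ to the mode-$i$ lines, and $\mathcal X\times_iH$ is the tensor whose mode-$i$ unfolding is $HX_{(i)}$. For subspaces $U_i\subseteq\mathbb R^{I_i}$, we have $\mathcal X\in U_1\otimes\dots\otimes U_N$ if and only if the column space of each $X_{(i)}$ lies in $U_i$.

A *pattern* is a subset $\Gamma\subseteq I$. Its elements are the missing positions, called *holes*. We write $\Omega=I\setminus\Gamma$, and *data* means a function on $\Omega$.

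A pattern of order two is a *staircase* if
$$(a,b),(a',b')\in\Gamma\ \Longrightarrow\ (a,b')\in\Gamma\ \text{ or }\ (a',b)\in\Gamma .\tag{3}$$
Equivalently, its rows are totally ordered by inclusion, and then so are its columns. A pattern of any order is *locally staircase* if its restriction to every plane is a staircase.

For a hole $x$, let $F_i(x)\subseteq I_i$ be the set of positions of the holes on the mode-$i$ line through $x$. We call $x$ a *corner* if
$$F_1(x)\times\dots\times F_N(x)\subseteq\Gamma .$$

To *contract* a nonempty set $Y\subseteq I_i$ is to identify its elements. A position of the new box is a hole if all its preimages are holes. A *minor* of $\Gamma$ is obtained by restricting to a sub-box, contracting one subset (possibly a singleton) in each mode, and then restricting to a slice of order at least two.

A pattern $\Gamma$ of order $s\ge2$ defines a simplicial complex $\Delta(\Gamma)$, with one facet $\{x_1,\dots,x_s\}$ for each hole $x$. We call $\Gamma$ *unobstructed* if it is empty or
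$$\widetilde H_{s-2}(\Delta(\Gamma);\mathbb R)=0 .$$
For $s=2$ this says that the bipartite graph formed by the holes is connected.

The condition has an elementary form. The $(s-2)$-faces of $\Delta(\Gamma)$ correspond to the lines that meet $\Gamma$. Give a mode-$i$ line the sign $(-1)^{i-1}$. Then the boundary of an array supported on $\Gamma$ is its family of line sums. A family $(m_\ell)$ indexed by lines is a cycle exactly when it is *compatible*, meaning that in each plane the sums of $m_\ell$ over the two directions agree. Hence $\Gamma$ is unobstructed if and only if the following holds.

> **(U)** Every compatible family that vanishes on the lines disjoint from $\Gamma$ is the family of line sums of an array supported on $\Gamma$.

A full box is unobstructed, because a join of $s$ nonempty discrete sets is $(s-2)$-connected [17].

## 3 The Multiobjective Tensor Completion Problem

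The *Pareto front* of (1) is the set of componentwise minimal multilinear-ranks of completions. Let $\rho_i$ be the least value of $\operatorname{rank}X_{(i)}$ over all completions. Finding $\rho_i$ is a matrix completion problem.

A completion is *ideal* if its multilinear-rank is $(\rho_1,\dots,\rho_N)$. One exists exactly when the front is a single point. In that case the ideal completions are the solutions of (2), and also of every version of (2) with positive weights.

**Definition 3.1.** A pattern $\Gamma$ is *conflict-free* if, in every box containing $\Gamma$, all data have an ideal completion.

Given subspaces $U_i\subseteq\mathbb R^{I_i}$, we call data *consistent* if, on every mode-$i$ line and for every $i$, they agree with some vector of $U_i$. We write $\mathsf E(\Gamma;U_1,\dots,U_N)$ for the statement that all consistent data have a completion in $U_1\otimes\dots\otimes U_N$. The pattern has the *extension property* in $I$ if this holds for all choices of subspaces.

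The link between the two notions is that additional known entries can prescribe any subspaces.

**Lemma 3.1.** *Let $N\ge3$, let $U_i=\ker H_i\subseteq\mathbb R^{I_i}$, and put $d=\sum_i\dim U_i$. There are a box $\hat I\supseteq I$ and fixed entries on $\hat I\setminus I$ such that the resulting extension $\hat{\mathcal X}$ of any $\mathcal X\in\mathbb R^I$ satisfies*
$$\operatorname{rank}\hat X_{(i)}=d+\operatorname{rank}(H_iX_{(i)}),\qquad i=1,\dots,N.$$

**Proof.** Choose a basis $(u_{l,t})_t$ of each $U_l$. Enlarge $I_i$ by the set $J_i$ of labels $(l,t)$ with $l\ne i$. Let $\mathcal G_{l,t}$ be the outer product with factor $u_{l,t}$ in mode $l$ and with the unit vector labelled $(l,t)$ in every other mode. Padding with zeros, put $\hat{\mathcal X}=\mathcal X+\sum_{l,t}\mathcal G_{l,t}$.

Since $N\ge3$, a line on which $\mathcal G_{l,t}$ is nonzero has $(l,t)$, and no other new label, among its fixed indices. A line on which $\mathcal X$ is nonzero has no new label among them. So no line carries two different summands. The column space of $\hat X_{(i)}$ is therefore $(\operatorname{col}X_{(i)}+U_i)\oplus\mathbb R^{J_i}$, which has the stated dimension. ∎

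**Lemma 3.2.** *For $N\ge3$, a pattern is conflict-free if and only if it has the extension property in every box containing it.*

**Proof.** Assume the extension property. Given data, let $U_i$ be the column space of a rank-$\rho_i$ completion of the $i$th unfolding. The data are consistent, and any completion in $\bigotimes_iU_i$ is ideal.

Conversely, suppose that some consistent data have no completion in $\bigotimes_iU_i$, and enlarge them by Lemma 3.1. By consistency, each matrix $H_iX_{(i)}$ vanishes for some completion, so $\rho_i=d$ for all $i$. No completion makes all these matrices vanish, so none is ideal. ∎

We next show that, without a restriction on the pattern, the conflict can take any form.

**Theorem 3.1.** *Let $N\ge3$, and let $\mathcal R\subset\mathbb Z^N$ be a nonempty finite set of pairwise incomparable vectors. Then some translate of $\mathcal R$ is the Pareto front of a problem (1).*

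**Proof.** Write $\mathcal R=\{r^1,\dots,r^m\}$ and take an integer $\mu$ larger than every $r^k_i$. Put $w_{ik}=\mu-r_i^k\ge1$ and $K_i=\sum_kw_{ik}$. Let $D_i$ be a diagonal matrix of size $K_i$ in which each $k\in\{1,\dots,m\}$ occurs $w_{ik}$ times.

Take $L>2\max_iK_i$ and vectors $h_{i,1},\dots,h_{i,L}\in\mathbb R^{K_i}$ such that any $K_i$ of them are independent and no nonzero quadratic form vanishes on all of them. Generic vectors will do when $L$ is large. Index each mode by $\{1,\dots,L\}\times\mathbb Z_N$, and let $H_i$ have column $h_{i,e}$ at each index $(e,\epsilon)$.

Define a tensor $\mathcal G$ by
$$\mathcal G_{(e,\epsilon_1),\dots,(e,\epsilon_N)}=\cos\Big(\frac{2\pi}N\sum_{j=1}^Nj\epsilon_j\Big)\qquad\text{if }\sum_j\epsilon_j=0\text{ in }\mathbb Z_N,$$
with all other entries zero. Its support $\Gamma$ meets each line at most once. For $i\ne j$ we have $\mathcal G\times_iH_i\times_jH_j=0$, because the cosines of $\frac{2\pi}{N}((i-j)\epsilon+c)$ sum to zero over $\epsilon\in\mathbb Z_N$.

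Let $H_i^+$ be a right inverse of $H_i$, and put
$$\mathcal M=-\sum_i\mathcal G\times_i(H_i^+D_iH_i).$$
Then $\mathcal M\times_iH_i=-\mathcal G\times_i(D_iH_i)$. A completion of $\mathcal M_\Omega$ has entries $\mathcal M_x+z_x\mathcal G_x$ at the holes $x\in\Gamma$, where the $z_x$ are arbitrary. Apart from zero columns, $H_iX_{(i)}$ consists of the columns
$$\mathcal G_x\,(z_x\mathrm{Id}-D_i)\,h_{i,e(x)},\qquad x\in\Gamma,$$
where $e(x)$ is the common first component of the indices of $x$. Let $\mathcal K_i$ be the left kernel of this matrix. If all $z_x$ equal $k$, then $\dim\mathcal K_i=w_{ik}$ for every $i$.

Now take any completion, and write $z_e$ for the parameter at the hole $((e,0),\dots,(e,0))$. Suppose that $u,u'\in\mathcal K_i$ are independent. The quadratic form
$$h\mapsto\langle u,h\rangle\langle D_iu',h\rangle-\langle u',h\rangle\langle D_iu,h\rangle$$
vanishes at every $h_{i,e}$, so it vanishes identically. Unique factorization of polynomials gives $D_iu=ku$ and $D_iu'=ku'$ for one $k$. Varying $u'$ shows that $\dim\mathcal K_i\le w_{ik}$. Moreover $(z_e-k)\langle u,h_{i,e}\rangle=0$ for all $e$, so $z_e=k$ for more than half of the indices $e$.

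Thus all modes with $\dim\mathcal K_i\ge2$ lead to the same $k$. If there is no such mode, take any $k$. The other modes satisfy $\dim\mathcal K_i\le1\le w_{ik}$. Hence the minimal values of $(\operatorname{rank}H_iX_{(i)})_i$ are exactly the vectors $(K_i-\mu+r^k_i)_i$. Lemma 3.1 completes the proof. ∎

For instance, take $\mathcal R=\{(j,-j^2,0,\dots,0):0\le j\le m\}$. By strict concavity, a sum of ranks with positive weights can select only the two end points of this front.

## 4 The Corner Elimination Method

We now fill the holes one at a time, keeping the data consistent.

**Lemma 4.1.** *Let $\Gamma$ be locally staircase and let $x$ be a corner. Then $\Gamma\setminus\{x\}$ is locally staircase, and consistent data on $\Omega$ extend to consistent data on $\Omega\cup\{x\}$.*

**Proof.** A new violation of (3) would consist of two holes collinear with $x$ such that the fourth vertex of their rectangle is not a hole. This is impossible at a corner.

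For each $i$, consider the values at $x$ of the vectors of $U_i$ that match the data on the mode-$i$ line through $x$. These values fill $\mathbb R$ or reduce to one number $v_i$. It suffices to show that $v_i=v_j$ whenever both are defined.

Let $O_i$ consist of $x_i$ and the observed positions on that line. If $v_i$ is defined, there is a vector $\alpha_i\perp U_i$ supported on $O_i$ with $\alpha_i(x_i)=1$. In the $(i,j)$-plane through $x$, the rectangle $O_i\times O_j$ has no hole except $x$, by (3). Put $v_i$ at $x$, and consider
$$\sum_{a\in O_i}\sum_{b\in O_j}\alpha_i(a)\,\alpha_j(b)\,\mathcal M_{ab}.$$
Summing first over $a$ gives $0$ by consistency. Summing first over $b$ gives $v_i-v_j$. ∎

---

**Algorithm 1** Corner elimination

**Input:** a locally staircase pattern $\Gamma$ and data $\mathcal M_\Omega$

1. For each $i$, find the column space $U_i$ of a minimal rank completion of the $i$th unfolding.
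2. **while** $\Gamma$ has a corner $x$, **do**
3. &emsp;Set $\mathcal M_x=v_i$ if some $v_i$ in Lemma 4.1 is defined, and $\mathcal M_x=0$ otherwise.
4. &emsp;Move $x$ from $\Gamma$ to $\Omega$.
5. **end while**

**Output:** $\mathcal M$

---

**Theorem 4.1.** *A locally staircase pattern that can be emptied by successive deletion of corners is conflict-free. With such an order of deletion, Algorithm 1 returns an ideal completion.*

**Proof.** By Lemma 4.1 the data remain consistent throughout. The output therefore lies in $\bigotimes_iU_i$, and $\dim U_i=\rho_i$. The hypotheses do not depend on the box. ∎

Step 1 can be hard in general. For monotone patterns it is explicit, by the triangular formula of [4].

**Corollary 4.1.** *Let $I_i=\{1,\dots,n_i\}$, and suppose that $x\in\Gamma$ and $y\ge x$ componentwise imply $y\in\Gamma$. Let $A_{i,t}$ consist of the first $t$ rows of those columns of $M_{(i)}$ that are observed in row $t$. Let $A'_{i,t}$ be $A_{i,t}$ without its last row. Then an ideal completion exists, its ranks are*
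$$\rho_i=\sum_{t=1}^{n_i}\big(\operatorname{rank}A_{i,t}-\operatorname{rank}A'_{i,t}\big),$$
*and it can be computed with polynomially many arithmetic operations.*

**Proof.** The pattern is locally staircase. A minimal hole is a corner, and deleting it preserves the hypothesis. So Theorem 4.1 applies.

Each $A_{i,t}$ is fully observed. A row contributing $1$ to the sum is independent of the earlier rows in every completion. Any other row is, on its observed positions, a combination of earlier rows. Fill the rows in order, using zeros in the first case and that combination in the second. This attains the lower bound and carries out Step 1. ∎

## 5 Characterization Results

### 5.1 Tensors of arbitrary order

Three lemmas precede the main theorem. The first identifies the obstruction for one choice of subspaces.

**Lemma 5.1.** *Let $\Gamma$ have order $s\ge2$, and let each $U_i$ consist of the vectors with sum zero. Then $\mathsf E(\Gamma;U_1,\dots,U_s)$ holds if and only if $\Gamma$ is unobstructed.*

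**Proof.** Data are consistent exactly when they sum to zero on each line disjoint from $\Gamma$. The space $\bigotimes_iU_i$ consists of the arrays whose line sums all vanish.

Assume (U), and extend consistent data by zero. Subtracting an array supported on $\Gamma$ with the same line sums gives the required completion.

Conversely, assume $\mathsf E$, and let $(m_\ell)$ be a family as in (U). Since the full box is unobstructed, it is the family of line sums of some array $\mathcal T$. The data $\mathcal T_\Omega$ are consistent, so they have a completion $\mathcal Z$ with zero line sums. Then $\mathcal T-\mathcal Z$ is supported on $\Gamma$ and has line sums $m_\ell$. ∎

**Lemma 5.2.** *Let $\Gamma$ be locally staircase, and let $\Gamma'$ arise from a contraction $\pi:I_1\to I_1'$. Let $U_1'\subseteq\mathbb R^{I_1'}$ and $U_1=\{u\circ\pi:u\in U_1'\}$. Then $\mathsf E(\Gamma;U_1,U_2,\dots,U_N)$ and $\mathsf E(\Gamma';U_1',U_2,\dots,U_N)$ are equivalent.*

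**Proof.** Composition with $\pi$ is a bijection between the data for $\Gamma'$ and the data for $\Gamma$ that are consistent in mode 1. It also matches their completions in the two tensor products.

It remains to compare consistency on a mode-$j$ line, $j\ne1$, in the contracted slice. The preimages of this line are parallel lines in one plane, so their observed sets are nested. The largest one carries exactly the data of the contracted line, and the others carry restrictions of those data. Hence consistency is equivalent on the two sides. ∎

For a nonempty set $Y\subseteq I_i$, define the two *test subspaces*
$$R_Y=\{u\in\mathbb R^{I_i}:u\text{ is constant on }Y\},\qquad R_Y^0=\Big\{u\in R_Y:u_Y+\sum_{a\notin Y}u_a=0\Big\},$$
where $u_Y$ is the common value on $Y$. These finitely many subspaces control all others.

**Lemma 5.3.** *Fix $U_2,\dots,U_N$. If $\mathsf E(\Gamma;U_1,\dots,U_N)$ holds for every test subspace $U_1$, then it holds for every subspace $U_1$.*

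**Proof.** Put $V=\mathbb R^{I_2\times\dots\times I_N}$ and $C=U_2\otimes\dots\otimes U_N$, and let $p:V\to Q=V/C$ be the quotient map. We view a tensor as the family of its slices in $V$, indexed by $a\in I_1$. Let $V_a\subseteq V$ be the coordinate subspace supported on the holes of slice $a$, and put $Q_a=p(V_a)$. For $Y\subseteq I_1$ write
$$V_Y=\bigcap_{a\in Y}V_a,\qquad Q_Y=\bigcap_{a\in Y}Q_a,$$
with $V_\emptyset=V$ and $Q_\emptyset=Q$. We shall construct a projection of $V$ onto $C$ that preserves every $V_a$.

*Step 1: lifting.* Let $U$ be a test subspace, and let $(q_a)\in U\otimes Q$ satisfy $q_a\in Q_a$ for all $a$. We claim that it has a lift in $U\otimes V$ whose $a$th slice lies in $V_a$ for all $a$.

Take any lift $w\in U\otimes V$, and take $e_a\in V_a$ with $p(e_a)=q_a$. On $\Omega$, the tensor $w$ agrees with $(w_a-e_a)$, whose slices lie in $C$. So $w_\Omega$ is consistent and has a completion $z\in U\otimes C$. Then $w-z$ is the required lift.

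*Step 2: two identities.* We show that for all $Y\subseteq I_1$,
$$p(V_Y)=Q_Y,\qquad Q_Y\cap\sum_{a\notin Y}Q_a=\sum_{a\notin Y}Q_{Y\cup\{a\}}.\tag{4}$$
Both are trivial for $Y=\emptyset$. Otherwise let $q\in Q_Y$. Apply Step 1 with $U=R_Y$ to the family that equals $q$ on $Y$ and $0$ elsewhere. This lifts $q$ to $V_Y$ and proves the first identity.

Suppose also that $q=-\sum_{a\notin Y}q_a$ with $q_a\in Q_a$. Apply Step 1 with $U=R_Y^0$ to the family that equals $q$ on $Y$ and $q_a$ elsewhere. This lifts $q$ to $V_Y\cap\sum_{a\notin Y}V_a$. Since the $V_a$ are coordinate subspaces, this space equals $\sum_{a\notin Y}V_{Y\cup\{a\}}$. The nontrivial inclusion in the second identity follows.

*Step 3: the projection.* Let $B_Y$ be a complement of $\sum_{a\notin Y}Q_{Y\cup\{a\}}$ in $Q_Y$. Downward induction gives $Q_Y=\sum_{Y'\supseteq Y}B_{Y'}$.

The sum of all the $B_Y$ is direct. Indeed, suppose that $\sum_Yb_Y=0$ with $b_Y\in B_Y$, and take an inclusion-minimal $Y$ with $b_Y\ne0$. Every other nonzero term lies in some $Q_a$ with $a\notin Y$. By (4) we get $b_Y\in\sum_{a\notin Y}Q_{Y\cup\{a\}}$, a contradiction.

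By the first identity in (4), $p$ therefore has a linear right inverse $\sigma$ with $\sigma(B_Y)\subseteq V_Y$ for all $Y$. It satisfies $\sigma(Q_a)\subseteq V_a$. Thus $\Pi=\mathrm{Id}-\sigma p$ projects $V$ onto $C$, and $\Pi V_a\subseteq V_a$.

*Step 4: completion.* Let $U_1$ be arbitrary, and take consistent data. Consistency in mode 1 gives a completion $w\in U_1\otimes V$. The whole space $\mathbb R^{I_1}=R_{\{a\}}$ is a test subspace, so there is also a completion $z$ with all its slices in $C$. Then $(\Pi w_a)\in U_1\otimes C$, and
$$\Pi w_a-z_a=\Pi(w_a-z_a)\in V_a .$$
Hence $(\Pi w_a)$ agrees with the data. ∎

**Theorem 5.1.** *Let $\Gamma\subseteq I$ be a pattern of order $N\ge3$. The following are equivalent:*

1. *$\Gamma$ is conflict-free;*
2. *$\Gamma$ has the extension property in $I$;*
3. *every minor of $\Gamma$ is unobstructed.*

*If they fail, then every box containing $I$ whose sides are all at least $\sum_j|I_j|$ carries data with no ideal completion.*

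**Proof.** Assume condition 2. The extension property passes to sub-boxes, by extending subspaces and data by zero, and hence to slices. By Lemma 5.1, every $2\times2$ sub-box of a plane is unobstructed, which is (3). By Lemma 5.2, the extension property then passes to a contraction in any one mode. Repeating the argument, it passes to every minor, and Lemma 5.1 gives condition 3.

Assume condition 3. Applying Lemma 5.3 in one mode after another, we need only prove $\mathsf E$ when each $U_i$ is $R_{Y_i}$ or $R^0_{Y_i}$. Contract $Y_1,\dots,Y_N$ in turn. Each intermediate pattern is locally staircase, because the $2\times2$ sub-boxes of its planes are minors of $\Gamma$.

By Lemma 5.2 we may pass to the fully contracted pattern, where each subspace is the whole space or the zero-sum space. The statement $\mathsf E$ now splits over the slices obtained by fixing the modes of the first kind. It is trivial for slices of order at most one, and follows from Lemma 5.1 otherwise. This proves condition 2.

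Condition 3 does not depend on the box. Slices without holes do not affect the complexes, and contracting a set that contains the index of such a slice has the same effect as deleting the set. So the extension property holds in one box if and only if it holds in all, and Lemma 3.2 gives the equivalence with condition 1.

Finally, the box of Lemma 3.1 has sides at most $\sum_j|I_j|$, and further padding with zeros changes no rank. ∎

### 5.2 Third-order tensors

Let $N=3$, so that the holes are triangles. We consider the following condition, which involves no contraction.

> **(C)** $\Gamma$ is locally staircase, and $\Gamma\cap B$ is unobstructed for every sub-box $B$.

This condition passes to sub-boxes. Two configurations in a $2\times2\times2$ sub-box will be needed.

- A *hexagon* consists of all positions except two opposite ones. Its complex is an annulus, so (C) excludes it.
- A *separated pair* consists of two opposite holes, with no other hole in the sub-box.

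**Lemma 5.4.** *Deleting a corner preserves (C).*

**Proof.** Lemma 4.1 covers the staircase condition. A corner $x$ remains a corner in any sub-box containing it, so it suffices to show that (U) is preserved.

A compatible family vanishing on the lines disjoint from $\Gamma\setminus\{x\}$ is the family of line sums of an array $\mathcal T$ supported on $\Gamma$. If some line through $x$ has no other hole, then $\mathcal T_x=0$. Otherwise $x$ lies in a $2\times2\times2$ sub-box of holes. The array with alternating signs on this sub-box has zero line sums, and subtracting a multiple of it makes $\mathcal T_x=0$. ∎

**Lemma 5.5.** *A nonempty pattern that satisfies (C) and has no separated pair has a corner.*

**Proof.** Put $f(a,b)=\{c:(a,b,c)\in\Gamma\}$. By (3), the values of $f$ in one row or column are nested. Take a rectangle in $I_1\times I_2$ with diagonals $\{e,e'\}$ and $\{g,g'\}$. We claim that one of $f(g),f(g')$ contains one of $f(e),f(e')$.

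If not, $f(g)$ and $f(g')$ are proper subsets of both $f(e)$ and $f(e')$. Together with (3), this gives
$$f(g)\cup f(g')=f(e)\cap f(e').$$
If $f(g)$ and $f(g')$ are incomparable, one index from each of their two differences produces a hexagon. If they are comparable, then $f(e)\cap f(e')$ is a proper subset of both $f(e)$ and $f(e')$. One index from each difference of $f(e)$ and $f(e')$ then produces a separated pair. This proves the claim.

Let $F$ be an inclusion-minimal nonempty value of $f$. By the claim, both
$$P=\{e:f(e)\supseteq F\}\quad\text{and}\quad P'=\{e:f(e)\supsetneq F\}$$
are staircases. Choose $(a,b)\in P\setminus P'$ for which the sum of the sizes of its row and its column in $P$ is least.

Suppose that $(a',b),(a,b')\in P$ but $(a',b')\notin P$. Then row $a'$ is shorter than row $a$, and column $b'$ is shorter than column $b$. By minimality $(a',b),(a,b')\in P'$, which contradicts (3) for $P'$. So $(a,b)$ is a corner of $P$.

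Take $c\in F$ and put $x=(a,b,c)$, so that $F_3(x)=F$. Let $a'\in F_1(x)$ and $b'\in F_2(x)$. The sets $f(a',b)$ and $f(a,b')$ are nonempty and comparable with $F$, so they contain $F$. Hence $f(a',b')\supseteq F$, and $x$ is a corner. ∎

**Lemma 5.6.** *Every nonempty pattern satisfying (C) has a corner.*

**Proof.** We use induction on $|\Gamma|$. By Lemma 5.5 we may assume that there is a separated pair.

Call a nonempty set $C$ of vertices *connected* if the holes contained in $C$ cover $C$ and form a connected complex. Let $\partial C$ be the set of vertices outside $C$ that form a hole with two vertices of $C$. A hole is *remote* from $C$ if it has no vertex in $C\cup\partial C$.

One member of a separated pair is remote from the other. So we may choose an inclusion-maximal connected set $C$ that has a remote hole. Below, $(a,b,c)$ is any remote hole, primed letters denote vertices of $C$, and $s_i$ denotes a mode-$i$ vertex of $\partial C$. Each statement also holds with the modes permuted.

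First,
$$(a,b,c')\notin\Gamma .\tag{5}$$
Indeed, $c'$ lies in a hole $(a',b',c')$. If $(a,b,c')$ were a hole, (3) would put $a$ or $b$ in $\partial C$.

We shall detect homology by the following *cut rule*. Let $\mathcal E$ be a set of pairs joining two disjoint vertex sets, and suppose that every triangle contains zero or two of these pairs. Orienting them from the first set to the second defines a 1-cocycle. If a closed walk has exactly one step in $\mathcal E$, the cocycle is nonzero on it, and so $H_1\ne0$.

*Step 1: $(s_1,b,c)\in\Gamma$.* The set $C\cup\{s_1\}$ is connected, so $(a,b,c)$ is not remote from it. Hence $b$ or $c$ forms a hole with $s_1$ and a vertex of $C$, say $(s_1,b,c')$. Apply (3) to this hole and $(a,b,c)$, and use (5).

*Step 2: $(s_1,s_2,c)\in\Gamma$.* Suppose not, and work in the sub-box with vertex set $C\cup\{a,b,c,s_1,s_2\}$. There is no hole $(s_1,b',c)$. Otherwise (3), applied with the hole $(a,s_2,c)$ from Step 1, would contradict (5) or our supposition.

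Consequently the only triangles containing an edge of $\mathcal E=\{ba,\ bc,\ s_1c\}$ are $(a,b,c)$ and $(s_1,b,c)$, and each contains two. These edges join $\{b,s_1\}$ to $\{a,c\}$. The walk $s_1,c,s_2$, closed up through $C$, has exactly one step in $\mathcal E$. The cut rule contradicts (C).

*Step 3: $(s_1,s_2,c')\in\Gamma$ for some $c'\in C$.* Suppose not, and work in the sub-box with vertex set $C\cup\{s_1,s_2,c\}$. Let
$$\mathcal E=\{s_1s_2,\ s_1c\}\cup\{b'c:b'\in C\cap I_2\}.$$
These pairs join $\{s_1\}\cup(C\cap I_2)$ to $\{s_2,c\}$. Since $c\notin\partial C$, a triangle containing one of them is $(s_1,s_2,c)$ or has the form $(s_1,b',c)$, and it contains exactly two. The edge $s_1s_2$, closed up through $C$, contradicts (C) by the cut rule.

*Step 4: $(s_1,s_2,s_3)\in\Gamma$.* Suppose not, and take $c'$ from Step 3. By Steps 1 and 2, the positions $(a,b,s_3)$, $(s_1,b,s_3)$ and $(a,s_2,s_3)$ are holes. Applying (3) to $(s_1,s_2,c')$ and each of the last two gives the holes $(s_1,b,c')$ and $(a,s_2,c')$. By (5), the sub-box $\{a,s_1\}\times\{b,s_2\}\times\{c',s_3\}$ then carries a hexagon, which is excluded.

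The remote holes form the restriction of $\Gamma$ to a sub-box, and there are fewer than $|\Gamma|$ of them. By induction this restriction has a corner $x$. Let $F_1,F_2,F_3$ be the sets of hole positions on the lines through $x$ in the restriction. By (5), in the full pattern we have
$$F_i(x)\subseteq F_i\cup(\partial C\cap I_i).$$
Every position of $F_1\times F_2\times F_3$ is a remote hole. So Steps 1, 2 and 4 show that the product of the three sets on the right lies in $\Gamma$. Hence $x$ is a corner of $\Gamma$. ∎

**Theorem 5.2.** *For a third-order pattern $\Gamma$, the following are equivalent:*

1. *$\Gamma$ is conflict-free;*
2. *$\Gamma$ satisfies (C);*
3. *$\Gamma$ is locally staircase and can be emptied by successive deletion of corners.*

*In this case Algorithm 1 returns an ideal completion for every choice of corners. The conditions can be decided with $O(|\Gamma|^3)$ elementary operations.*

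**Proof.** Condition 1 implies condition 2 by Theorem 5.1. Under condition 2, Lemmas 5.4 and 5.6 show that deletion of corners, in any order, stops only at the empty pattern. Condition 3 implies condition 1 by Theorem 4.1.

Condition (3) is checked on pairs of holes. To test whether $x$ is a corner, compute the sets $F_i(x)$ and count the holes in their product, at cost $O(|\Gamma|)$. At most $|\Gamma|^2$ such tests are needed. ∎

## 6 Examples

*Scattered holes and masks.* If no plane contains two holes, then every hole is a corner and the pattern is conflict-free. This covers a missing superdiagonal in any order $N\ge3$.

Next, suppose that a mask $P$ is removed from some frames of a video, so that $\Gamma=P\times J$ with $J\neq\emptyset$. This pattern is conflict-free exactly when $P$ is a staircase. Necessity follows from Theorem 5.2, and sufficiency from the proof of Corollary 4.1 after reordering the indices.

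*Long obstructions.* For $m\ge2$, take the $3m$ holes
$$(j,j,j),\quad(j+1,j,j),\quad(j+1,j+1,j),\qquad j\in\mathbb Z_m .$$
Every plane contains three holes forming a staircase. Under collinearity the holes form one cycle, and none is a corner. By Theorem 5.2 the pattern is not conflict-free.

In a proper sub-box the cycle breaks into paths, which can be deleted from their ends. Every proper restriction is therefore conflict-free, and no finite list of forbidden sub-boxes describes the class.

*Elimination is not necessary in order four.* In $\{0,1\}^4$ let
$$\Gamma=\{0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001\}.$$
This is a cycle with no corner. Its complement $\Omega$ is its translate by $1010$ modulo 2. Each facet of the cube meets $\Omega$ in four consecutive vertices of that cycle, so each face meets $\Omega$ in a connected or empty set.

We check the extension property in the cube. If some $U_i=0$, consistent data vanish. If $U_i$ is $\mathbb R^2$ or a coordinate axis, the question reduces to faces. So we may assume, on a face, that each $U_i$ is spanned by a vector $u_i$ without zero entries. After entrywise division by $\bigotimes_iu_i$, consistent data are constant along the edges in $\Omega$. They are therefore constant, and they extend.

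By Theorem 5.1, $\Gamma$ is conflict-free. Adding modes of size one gives such an example for every $N\ge4$.

## 7 Conclusions

We have characterized the patterns on which the ranks of all unfoldings can always be minimized together. On these patterns the multiobjective problem (1) and the sum-of-ranks problem (2) have the same solutions, and the optimal ranks come from $N$ separate matrix problems. In order three the patterns are recognized, and the separate solutions merged, by corner elimination.

The guarantee covers arbitrary data, which makes it demanding. Large random patterns with a fixed sampling ratio typically violate (3), although particular low-rank data on them may still have an ideal completion.

Two questions remain open for $N\ge4$: whether contractions can be omitted from Theorem 5.1, as they can for $N=3$, and whether the criterion can be tested in polynomial time.

## References

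[1] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Rev.*, vol. 51, pp. 455–500, 2009.

[2] L. Yang, Z.-H. Huang and Y. Li, "A splitting augmented Lagrangian method for low multilinear-rank tensor recovery," arXiv:1310.1769, 2013.

[3] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, pp. 109–124, 1984.

[4] H. J. Woerdeman, "Minimal rank completions for block matrices," *Linear Algebra Appl.*, vol. 121, pp. 105–122, 1989.

[5] E. N. Epperly, N. Govindarajan and S. Chandrasekaran, "Minimal rank completions for overlapping blocks," *Linear Algebra Appl.*, vol. 627, pp. 185–198, 2021.

[6] J. Liu, P. Musialski, P. Wonka and J. Ye, "Tensor completion for estimating missing values in visual data," *Proc. ICCV*, pp. 2114–2121, 2009.

[7] S. Gandy, B. Recht and I. Yamada, "Tensor completion and low-$n$-rank tensor recovery via convex optimization," *Inverse Problems*, vol. 27, 025010, 2011.

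[8] C. Mu, B. Huang, J. Wright and D. Goldfarb, "Square deal: lower bounds and improved relaxations for tensor recovery," *Proc. ICML*, 2014; arXiv:1307.5870.

[9] A. Zhang, "Cross: efficient low-rank tensor completion," *Ann. Statist.*, vol. 47, pp. 936–964, 2019.

[10] M. Ashraphijuo, X. Wang and V. Aggarwal, "Rank determination for low-rank data completion," *J. Mach. Learn. Res.*, vol. 18, 2017; arXiv:1707.00622.

[11] G. Kalachev and P. Panteleev, "Maximally extendable product codes are good coboundary expanders," preprint, 2025.

[12] B. Jónsson, "Distributive sublattices of a modular lattice," *Proc. Amer. Math. Soc.*, vol. 6, pp. 682–688, 1955.

[13] J. Chalopin, V. Chepoi, S. Moran and M. K. Warmuth, "Unlabeled sample compression schemes and corner peelings for ample and maximum classes," *J. Comput. System Sci.*, vol. 127, pp. 1–28, 2022.

[14] G. Favacchio, E. Guardo and J. Migliore, "On the arithmetically Cohen–Macaulay property for sets of points in multiprojective spaces," *Proc. Amer. Math. Soc.*, vol. 146, pp. 2811–2825, 2018.

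[15] G. A. Dirac, "On rigid circuit graphs," *Abh. Math. Sem. Univ. Hamburg*, vol. 25, pp. 71–76, 1961.

[16] M. C. Golumbic and C. F. Goss, "Perfect elimination and chordal bipartite graphs," *J. Graph Theory*, vol. 2, pp. 155–163, 1978.

[17] A. Björner, "Topological methods," in *Handbook of Combinatorics*, Elsevier, pp. 1819–1872, 1995.
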